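\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\newtheorem{maincorollary}[maintheorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\V}{\mathsf{V}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\title{Convergence of empirical curvature measures\\ from a single doubling inequality}
\author{Claude}
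\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $n$-th curvature measure of a metric measure space is the law of the distances among $n$ random points.
Bleher, G\'omez, M\'emoli, Neumann and Ott bound its expected $p$-Wasserstein distance from an empirical approximation, with explicit constants, by invoking a theorem of Fournier.
We give a short proof from first principles.
After the statement is extended from one unit cube to several, it follows by induction from one inequality, which compares two measures with their dilations by a factor of two.
There is no series to estimate and no truncation depth to optimize.
The same induction covers both regimes of the exponent $p$ and gives a closed formula that is smaller than the original bound.
\end{abstract}

\section{Introduction}

Let $(X,d_X,\mu_X)$ be a bounded mm-space, that is, a complete separable metric space of finite diameter with a Borel probability measure.
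Fix $n\geq2$, put $d\coloneqq\binom n2$, and list the distances within an $n$-tuple by the map
\begin{align*}
	\Psi_n\colon X^n\longrightarrow\R^d,
	\qquad
	\Psi_n(x_1,\dots,x_n)\coloneqq\bigl(d_X(x_i,x_j)\bigr)_{i<j}.
\end{align*}
Gromov's $n$-th \emph{curvature measure} \cite{Gro07} is $\mu_n\coloneqq(\Psi_n)_\#\mu_X^{\otimes n}$.
From $N$ independent random $n$-tuples one obtains $N$ independent samples of $\mu_n$, whose empirical measure we denote by $\hat\mu_{n,N}$.
As in \cite{BGMNO26}, the $p$-Wasserstein distance $\W_p$ on $\R^d$ refers to the maximum norm.

\paragraph{Approximation of curvature measures.}
For $1\leq p<\infty$ with $p\neq d/2$, set
\begin{align}
	\label{eq:G}
	a\coloneqq2^{-d/2},\qquad
	b\coloneqq2^{-p},\qquad
	s\coloneqq\frac{2p}{d},\qquad
	G(t)\coloneqq\frac{(1-a)\,t^s-(1-b)\,t}{b-a}.
\end{align}

\begin{maintheorem}
	\label{thm:main}
	For every bounded mm-space, all $n\geq2$ and $N\geq1$, and all $1\leq p<\infty$ with $p\neq d/2$,
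	\begin{align}
		\label{eq:main}
		\bbE\!\left[\W_p(\hat\mu_{n,N},\mu_n)^p\right]
		\leq\diam(X)^p\,G\Bigl(\frac1{2\sqrt N}\Bigr)
		\leq C(d,p)\diam(X)^p\,N^{-\min\{1/2,\,p/d\}},
	\end{align}
	where
	\begin{align*}
		C(d,p)\coloneqq\frac{2^{d/2-1}}{1-2^{d/2-p}}\quad\text{if }d<2p,
		\qquad
		C(d,p)\coloneqq\frac{2^{p-2p/d}(1-2^{-d/2})^{1-2p/d}}{1-2^{p-d/2}}\quad\text{if }d>2p.
	\end{align*}
\end{maintheorem}

The inequality between the outer terms of \eqref{eq:main} is the main theorem of Bleher, G\'omez, M\'emoli, Neumann and Ott \cite[Thm.~6.1]{BGMNO26}.
They state it for fully supported $\mu_X$ and deduce it from a theorem of Fournier \cite{Fou23}.
Their two sampling guarantees \cite[Cors.~6.2 and~6.3]{BGMNO26} also hold with the middle term in place of the last.

\begin{maincorollary}
	\label{cor:main}
	In the setting of Theorem~\ref{thm:main}, write $g_N\coloneqq G(1/(2\sqrt N))$.
	Let $F$ range over the Lipschitz maps from the cone of $n$-point pseudometrics in $\R^d$ to Polish metric spaces.
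	Then
	\begin{align*}
		\bbE\!\left[\W_p(F_\#\hat\mu_{n,N},F_\#\mu_n)^p\right]\leq\Lip(F)^p\diam(X)^p\,g_N.
	\end{align*}
	If $\epsilon>0$ and $0<\alpha<1$ satisfy $g_N+\sqrt{-\ln(1-\alpha)/(2N)}\leq\epsilon^p$, then with probability at least $\alpha$,
	\begin{align*}
		\W_p(\hat\mu_{n,N},\mu_n)\leq\epsilon\diam(X)
		\quad\text{and}\quad
		\W_p(F_\#\hat\mu_{n,N},F_\#\mu_n)\leq\epsilon\Lip(F)\diam(X)\ \text{ for all }F.
	\end{align*}
\end{maincorollary}

\paragraph{Induction by doubling.}
After rescaling, $\mu_n$ lives on a unit cube.
We prove a bound for measures on any $M\leq 4N$ unit lattice cubes, charging the flat price $1$ for transport between different cubes.
The bound is $G(t)$ with $t=\sqrt{M/(4N)}$.
It is trivial for $a\leq t\leq1$, where $G\geq1$.
For smaller $t$ we dilate by $2$, which replaces $M$ by $2^dM$ and $t$ by $t/a$, and apply the induction hypothesis.
The sample size stays fixed throughout, and the sign of $d-2p$ only decides which term of $G$ is discarded at the end.

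\paragraph{Organization.}
Section~\ref{sec:related} compares the argument with earlier proofs.
Section~\ref{sec:prelim} defines the transport cost and recalls a variance estimate.
Section~\ref{sec:doubling} proves the doubling inequality, and Section~\ref{sec:convergence} deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.
The proof of the theorem uses none of the cited results.

\section{Related work}
\label{sec:related}

\paragraph{Multiscale couplings.}
The comparison of two measures on successively finer partitions goes back to Dudley \cite{Dud69} and Ajtai, Koml\'os and Tusn\'ady \cite{AKT84}.
It was developed for general $p$ in \cite{DSS13,BLG14,FG15,WB19}; see \cite[Thm.~2.2]{CNR24} for a textbook account and \cite[Prop.~2.2]{PP26} for a recent variant.
These arguments build a coupling across all scales, bound its cost by a sum, and estimate the sum according to the regime.
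The usual form of this bound \cite[Prop.~1]{WB19} gives the right exponents, but with the standard variance estimate it does not reach $C(d,p)$ (Example~\ref{ex:four}).

That constant is due to Fournier \cite{Fou23}, who also treats unbounded measures and other norms.
For bounded measures, he constructs a coupling recursively from conditional laws and establishes its marginals, its cost and a constraint on its weights by three inductions \cite[Lem.~5]{Fou23}.
He then estimates differences of conditional masses, studies the resulting series, and treats each regime separately.
The proof below needs no conditional laws and no series, and it has one induction in all.

\paragraph{Analytic proofs.}
Kloeckner \cite[Thm.~2.1]{Klo20} obtains explicit constants for exponents at most $1$ by decomposing H\"older test functions and optimizing the depth of the decomposition.
Divol \cite{Div21} gives a short Fourier proof for densities on the torus that are bounded above and below.
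Neither result covers Theorem~\ref{thm:main}.

\paragraph{Sources of the present argument.}
Matching as much mass as possible inside each cube is the classical maximal coupling, and the variance estimate of Lemma~\ref{lem:variance} is standard (e.g.\ \cite[Prop.~4]{WB19}).
One-step subdivision inequalities are central to the subadditive approach to bipartite matching of Boutet de Monvel and Martin \cite{BM02} and Barthe and Bordenave \cite[Prop.~12, Cor.~13]{BB13}, where they are iterated into sums.
The closest relative of our Lemma~\ref{lem:doubling} is Kloeckner's formula for Wasserstein distances in ultrametric spaces \cite[Lem.~3.1]{Klo15}.
The lemma is a one-level counterpart of that formula, and iterating it would produce a dyadic sum with the same weights.
Closing an induction on scales with an explicit concave function is in the spirit of the Bellman function method \cite{VV20}.
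The underlying dyadic geometry is therefore classical.
Our contribution is the induction hypothesis of Proposition~\ref{prop:induction}, with the cost and the function $G$ chosen so that one doubling reproduces it exactly.

\section{Preliminaries}
\label{sec:prelim}

A \emph{cell} is a cube $k+[0,1)^d$ with $k\in\Z^d$, and $x\sim y$ means that $x$ and $y$ lie in the same cell.
A Borel probability measure $\mu$ on $\R^d$ is \emph{carried by $M$ cells} if some union of $M$ cells has full measure.
We write $\hat\mu_N\coloneqq\frac1N\sum_{i=1}^N\delta_{y_i}$ for the empirical measure of independent samples $y_1,\dots,y_N$ from $\mu$.

\begin{defn}
	Let $c(x,y)\coloneqq\|x-y\|_\infty^p$ if $x\sim y$, and $c(x,y)\coloneqq1$ otherwise.
	For probability measures $\mu,\nu$ on $\R^d$, set
	\begin{align*}
		\T(\mu,\nu)\coloneqq\inf_\pi\int c\,d\pi,
		\qquad
		\V(\mu,\nu)\coloneqq\sum_Q\bigl(\mu(Q)-\nu(Q)\bigr)_+=\frac12\sum_Q|\mu(Q)-\nu(Q)|,
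	\end{align*}
	where $\pi$ ranges over the couplings of $\mu$ and $\nu$, and $Q$ over the cells.
\end{defn}

Since $c\leq1$, we have $\T\leq1$.
For two measures on the same cell, $\T=\W_p^p$.
The quantity $\T(\hat\mu_N,\mu)$ is a measurable function of the sample, because moving one sample point a distance $h$ inside its cell changes it by at most $ph/N$.

\begin{lemma}
	\label{lem:variance}
	If $\mu$ is carried by $M$ cells, then $\bbE[\V(\hat\mu_N,\mu)]\leq\sqrt{M/(4N)}$.
\end{lemma}
\begin{proof}
	The variable $\hat\mu_N(Q)$ has mean $\mu(Q)$ and variance at most $\mu(Q)/N$.
	Two applications of the Cauchy--Schwarz inequality give
	$\bbE[\V(\hat\mu_N,\mu)]\leq\frac12\sum_Q\sqrt{\mu(Q)/N}\leq\frac12\sqrt{M/N}$.
\end{proof}

\section{Geometry of the doubling map}
\label{sec:doubling}

Write $\mu'$ for the image of $\mu$ under $x\mapsto2x$, and recall that $b=2^{-p}$.
The point of the next lemma is that mass which already pays the highest price can be rematched for free.

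\begin{lemma}
	\label{lem:doubling}
	For all probability measures $\mu,\nu$ on $\R^d$,
	\begin{align*}
		\T(\mu,\nu)\leq b\,\T(\mu',\nu')+(1-b)\,\V(\mu',\nu').
	\end{align*}
\end{lemma}
\begin{proof}
	Take a coupling $\pi$ of $\mu'$ and $\nu'$.
	Keep its part on $\{x\sim y\}$, and let $\sigma,\tau$ be the marginals of the rest.
	The kept part uses equal amounts of $\mu'$ and $\nu'$ in each cell $Q$, so $\sigma(Q)-\tau(Q)=\mu'(Q)-\nu'(Q)$.
	Couple $\sigma$ and $\tau$ anew, first matching mass $\min\{\sigma(Q),\tau(Q)\}$ inside each $Q$ and then matching what remains; normalized product measures will do for both steps.
	The mass left for the second step is $\sum_Q(\sigma(Q)-\tau(Q))_+=\V(\mu',\nu')$.
	Since $c$ took its maximal value $1$ on the part that we replaced, the new coupling $\tilde\pi$ of $\mu'$ and $\nu'$ satisfies
	\begin{align*}
		\int c\,d\tilde\pi\leq\int c\,d\pi
		\qquad\text{and}\qquad
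		\tilde\pi\{x\not\sim y\}\leq\V(\mu',\nu').
	\end{align*}
	Halving both coordinates turns $\tilde\pi$ into a coupling of $\mu$ and $\nu$.
	Moreover,
	\begin{align*}
		c(x/2,y/2)\leq b\,c(x,y)+(1-b)\,\mathbf 1_{x\not\sim y},
	\end{align*}
	because equality holds when $x\sim y$ and the right side is $1$ otherwise.
	Integrate against $\tilde\pi$ and take the infimum over $\pi$.
\end{proof}

\section{Wasserstein convergence by induction}
\label{sec:convergence}

We need two properties of the function $G$ from \eqref{eq:G}:
\begin{align}
	\label{eq:properties}
	G(at)=b\,G(t)+(1-b)\,t\quad\text{for }t>0,
	\qquad\qquad
	G\geq1\quad\text{on }[a,1].
\end{align}
The identity follows by substituting $a^s=b$.
For the inequality, note that $G(a)=G(1)=1$, and that $G$ is concave because $b-a=a^s-a$ has the sign of $1-s$.

\begin{prop}
	\label{prop:induction}
	If $\mu$ is carried by $M\leq4N$ cells, then $\bbE[\T(\hat\mu_N,\mu)]\leq G\bigl(\sqrt{M/(4N)}\bigr)$.
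\end{prop}
\begin{proof}
	Fix $N$, argue by downward induction on $M$, and put $t\coloneqq\sqrt{M/(4N)}$.
	If $t\geq a$, then $\T\leq1\leq G(t)$.
	If $t<a$, then $\mu'$ is carried by $2^dM=4N(t/a)^2<4N$ cells, and $(\hat\mu_N)'$ is an empirical measure of $\mu'$.
	Apply Lemma~\ref{lem:doubling}, and bound its two terms by the induction hypothesis and Lemma~\ref{lem:variance}:
	\begin{equation*}
		\bbE[\T(\hat\mu_N,\mu)]\leq b\,G(t/a)+(1-b)\,t/a=G(t).\qedhere
	\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	For $D>\diam(X)$, the image of $\mu_n$ under $x\mapsto x/D$ is carried by the single cell $[0,1)^d$, on which $\T=\W_p^p$.
	Proposition~\ref{prop:induction} with $M=1$ gives $\bbE[\W_p(\hat\mu_{n,N},\mu_n)^p]\leq D^pG(t)$ for $t=1/(2\sqrt N)$.
	Letting $D\downarrow\diam(X)$ proves the first inequality in \eqref{eq:main}.
	For the second, discard the negative term of $G$:
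	\begin{alignat*}{2}
		G(t)&\leq\frac{(1-b)\,t}{a-b}=(1-b)\,C(d,p)\,N^{-1/2}&\qquad&\text{if }d<2p,\\
		G(t)&\leq\frac{(1-a)\,t^s}{b-a}=(1-a)^s\,C(d,p)\,N^{-p/d}&&\text{if }d>2p.
	\end{alignat*}
	Both $1-b$ and $(1-a)^s$ are less than $1$.
\end{proof}

The corollary follows by the standard arguments used in \cite{WB19,BGMNO26}.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
	Pushing couplings forward by $F\times F$ shows that $\W_p(F_\#\hat\mu_{n,N},F_\#\mu_n)\leq\Lip(F)\,\W_p(\hat\mu_{n,N},\mu_n)$ for every sample and every $F$.
	So only the probability bound for $\W_p(\hat\mu_{n,N},\mu_n)$ remains, and we may assume $\diam(X)>0$.
	McDiarmid's inequality \cite{McD89} states that if a measurable function $f$ of $N$ independent variables changes by at most $1/N$ when any one variable is changed, then $\bbP[f\geq\bbE f+u]\leq e^{-2Nu^2}$ for all $u>0$.
	This applies to $f=\W_p(\hat\mu_{n,N},\mu_n)^p/\diam(X)^p$, since each sample point carries mass $1/N$ and all costs lie in $[0,\diam(X)^p]$.
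	Use $\bbE f\leq g_N$ and take $u=\sqrt{-\ln(1-\alpha)/(2N)}$.
\end{proof}

\begin{remark}
	The induction uses only \eqref{eq:properties}, so it also covers the exponent $p=d/2$ excluded in \cite{BGMNO26}.
	In that case $a=b$, and the concave function $G(t)\coloneqq t\bigl(1+(2^p-1)\log_at\bigr)$ has $G(1)=G(a)=1$ and $G(at)=aG(t)+(1-a)t$.
	Hence
	\begin{align*}
		\bbE\!\left[\W_p(\hat\mu_{n,N},\mu_n)^p\right]
		\leq\frac{\diam(X)^p}{2\sqrt N}\Bigl(1+\frac{2^p-1}{d}\log_2(4N)\Bigr),
	\end{align*}
	which has the order known from \cite{FG15,Fou23}.
\end{remark}

\begin{example}
	\label{ex:four}
	The genome analysis in \cite[Sec.~8.4]{BGMNO26} uses $n=4$ and $p=1$, so $d=6$ and $C(6,1)\approx1.94$.
	Here
	\begin{align*}
		g_N=\tfrac73(4N)^{-1/6}-\tfrac23N^{-1/2}\leq1.86\,N^{-1/6}.
	\end{align*}
	For the parameters $\epsilon=0.1$ and $\alpha=1-0.05/15$ chosen there, Corollary~\ref{cor:main} shows that $4.1\times10^7$ quadruples suffice, in place of about $5.3\times10^7$.
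	For comparison, take the dyadic bound of \cite[Prop.~1]{WB19} at depth $k$, halve its sum, and insert Lemma~\ref{lem:variance}.
	The result is $2^{-k}+\frac43(4^k-1)N^{-1/2}$, whose minimum over $k$ is $(\frac73-o(1))N^{-1/6}$ along $N=64^m$.
	The factor $1-b$ in Lemma~\ref{lem:doubling} is what removes this loss.
\end{example}

\begin{thebibliography}{BGMNO26}
\small

\bibitem[AKT84]{AKT84}
M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady.
On optimal matchings.
\emph{Combinatorica} 4 (1984), 259--264.

\bibitem[BB13]{BB13}
F.~Barthe and C.~Bordenave.
Combinatorial optimization over two random point sets.
In \emph{S\'eminaire de Probabilit\'es XLV}, Springer, 2013.
Numbering as in arXiv:1103.2734.

\bibitem[BGMNO26]{BGMNO26}
M.~Bleher, M.~G\'omez, F.~M\'emoli, M.~Neumann and A.~Ott.
Distributions of metric $n$-point invariants and applications to molecular evolution.
arXiv:2610.26070, 2026.

\bibitem[BLG14]{BLG14}
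E.~Boissard and T.~Le~Gouic.
On the mean speed of convergence of empirical and occupation measures in Wasserstein distance.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50 (2014), 539--563.

\bibitem[BM02]{BM02}
J.~H. Boutet de Monvel and O.~C. Martin.
Almost sure convergence of the minimum bipartite matching functional in Euclidean space.
\emph{Combinatorica} 22 (2002), 523--530.

\bibitem[CNR24]{CNR24}
S.~Chewi, J.~Niles-Weed and P.~Rigollet.
Statistical optimal transport.
arXiv:2407.18163, 2024.

\bibitem[Div21]{Div21}
V.~Divol.
A short proof on the rate of convergence of the empirical measure for the Wasserstein distance.
arXiv:2101.08126, 2021.

\bibitem[DSS13]{DSS13}
S.~Dereich, M.~Scheutzow and R.~Schottstedt.
Constructive quantization: approximation by empirical measures.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013), 1183--1203.

\bibitem[Dud69]{Dud69}
R.~M. Dudley.
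The speed of mean Glivenko--Cantelli convergence.
\emph{Ann. Math. Statist.} 40 (1969), 40--50.

\bibitem[FG15]{FG15}
N.~Fournier and A.~Guillin.
On the rate of convergence in Wasserstein distance of the empirical measure.
\emph{Probab. Theory Related Fields} 162 (2015), 707--738.

\bibitem[Fou23]{Fou23}
N.~Fournier.
Convergence of the empirical measure in expected Wasserstein distance: non-asymptotic explicit bounds in $\R^d$.
\emph{ESAIM Probab. Stat.} 27 (2023), 749--775.
Numbering as in arXiv:2209.00923.

\bibitem[Gro07]{Gro07}
M.~Gromov.
\emph{Metric Structures for Riemannian and Non-Riemannian Spaces}.
Birkh\"auser, 2007.

\bibitem[Klo15]{Klo15}
B.~R. Kloeckner.
A geometric study of Wasserstein spaces: ultrametrics.
\emph{Mathematika} 61 (2015), 162--178.
Numbering as in arXiv:1304.5219.

\bibitem[Klo20]{Klo20}
B.~R. Kloeckner.
Empirical measures: regularity is a counter-curse to dimensionality.
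\emph{ESAIM Probab. Stat.} 24 (2020), 408--434.
Numbering as in arXiv:1802.04038.

\bibitem[McD89]{McD89}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, Cambridge University Press, 1989, 148--188.

\bibitem[PP26]{PP26}
G.~Pag\`es and F.~Panloup.
Kolmogorov--Smirnov distance and discrepancies versus Wasserstein distances.
arXiv:2605.03528, 2026.

\bibitem[VV20]{VV20}
V.~Vasyunin and A.~Volberg.
\emph{The Bellman Function Technique in Harmonic Analysis}.
Cambridge University Press, 2020.

\bibitem[WB19]{WB19}
J.~Weed and F.~Bach.
Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance.
\emph{Bernoulli} 25 (2019), 2620--2648.
Numbering as in arXiv:1707.00087.

\end{thebibliography}

\end{document}
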